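# Agnostic Learning of Linear Plackett-Luce Mixtures from Rankings of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long rankings must be for $k$ reward models to be fitted efficiently to a heterogeneous population, when each annotator ranks responses to one prompt that never recurs. We show that length $O(\log k)$ suffices for linear Plackett-Luce models, at any fixed norm bound and accuracy. Our algorithm runs in time polynomial in $k$ and in the embedding dimension $d$. It returns $O(k)$ models and a rule that assigns rankings to them, with held-out loss within the chosen accuracy of the best $k$ models. We assume only that, given the prompt and the annotator, the responses and their utilities are i.i.d. and the embeddings have bounded covariance. The population need not be a mixture, its scores need not be linear, and the embedding distribution may change with the prompt. The algorithm is a random walk whose steps are randomly reweighted averages of the annotators' gradients, computed without estimating any individual gradient. For exact linear mixtures with constant separation and sufficiently diverse responses, we also recover the number of clusters, their parameters and the assignments. Finally, length $\Omega(\log k)$ is necessary for the loss guarantee, and the running time cannot also be polynomial in the norm bound and the inverse accuracy unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

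## 1 Introduction

We study the problem of fitting several reward models to rankings given by people who disagree. Li et al. (2026) pose it as estimating a mixture of $k$ Plackett-Luce (PL) models from $m$-way rankings of text responses. They fit the mixture by expectation-maximization, linearize the scores to save computation, and observe that longer rankings make the clusters easier to find. This leaves a basic question open. How long must the rankings be for an efficient algorithm to succeed?

One natural answer comes from identifiability, which can fail when $m\le 2k-1$ (Zhao et al., 2016). Another comes from mixed regression with batched data, where polynomial-time methods for non-Gaussian covariates use batches whose size is a power of $k$ (Kong et al., 2020a,b; Jain et al., 2024). Recent moment methods learn mixtures of regressions from single observations, but they assume an exact model with Gaussian covariates (Diakonikolas and Kane, 2025).

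A key obstacle is that alignment data is not an exact finite mixture. Each prompt has its own distribution of responses, and linear scores are only an approximation. Two annotators from the same cluster therefore have different expected gradients. Moreover, a short ranking says almost nothing about a $d$-dimensional gradient.

This work gives an algorithm that needs no mixture structure. We assume conditionally i.i.d. responses with bounded covariance, and compete with linear scores of norm at most $B$. For fixed $B$ and accuracy $\varepsilon$, we prove the following.

1. **Agnostic learning (Theorem 6).** From rankings of length $O(\log k)$, in time $\mathrm{poly}(d,k)$, we find $O(k)$ models whose loss is within $\varepsilon$ of that of the best $k$ models.
2. **A list for all subpopulations (Theorem 5).** From rankings of length $O(\log(4/\alpha))$, we find a list of $\mathrm{poly}(1/\alpha)$ models. For any given model, the list is likely to contain one that is at most $\varepsilon$ worse on *every* subpopulation of mass at least $\alpha$.
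3. **Recovery (Theorem 8).** Suppose the data is an exact linear mixture with weights at least $w$, constant separation and constant response diversity. Then length $O(\log(1/(w\varepsilon)))$ and time $\mathrm{poly}(d,1/w,1/\varepsilon)$ suffice to recover it. Here $\varepsilon$ need not be fixed.
4. **Limits (Propositions 1 and 2).** In the first result, the order $\log k$ is optimal, and a running time that is also polynomial in $B/\varepsilon$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

To our knowledge, this is the first guarantee of its kind that is polynomial in $d$ and $k$ with logarithmically many observations per annotator. The first two results hold for general convex losses, including batched linear regression (Appendix A.8).

## 2 Preliminaries

A *context* $\omega$ consists of a prompt and an annotator, and is drawn from an unknown distribution. Given $\omega$, we draw $m$ responses. Response $i$ has an embedding $h_i\in\mathbb R^d$ and a utility $U_i\in\mathbb R$. The pairs $(h_i,U_i)$ are i.i.d. given $\omega$, with a joint law that may depend on $\omega$ in any way subject to

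$$\operatorname{Cov}(h_i\mid\omega)\preceq I_d. \tag{1}$$

The learner sees the embeddings and the ranking by decreasing utility, with ties broken at random. Each ranking comes from a fresh context.

The embedding can be any fixed feature map, such as the gradient of the base model's log-probability with respect to adapter parameters. Condition (1) allows $\|h_i\|$ to be of order $\sqrt d$.

**Plackett-Luce models.** Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$ with $B\ge1$, and fix a block size $a\ge2$. For a ranking $\sigma$ of $a$ responses, the PL loss per position is

$$\ell(\theta)=-\frac1{a-1}\log\prod_{t=1}^{a-1}\frac{\exp\langle\theta,h_{\sigma(t)}\rangle}{\sum_{l=t}^{a}\exp\langle\theta,h_{\sigma(l)}\rangle}.$$

The case $a=2$ is the Bradley-Terry loss. Let $L_\omega(\theta)=\mathbb E[\ell(\theta)\mid\omega]$.

We split the indices $1,\dots,m$ into disjoint *blocks* of size $a$, without looking at the ranking. The blocks, with their induced rankings, are i.i.d. given $\omega$.

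**Problem statement.** The benchmark gives each context the best of $k$ models:

$$\mathrm{OPT}_k=\min_{\theta_1,\dots,\theta_k\in\Theta}\ \mathbb E_\omega\min_{c\le k}L_\omega(\theta_c).$$

The learner returns a *menu* $\mathcal M\subset\Theta$ and a *router*. The router reads one ranking from a new context $\omega$ and selects $\hat\theta\in\mathcal M$. The goal is

$$\mathbb E\,L_\omega(\hat\theta)\le \mathrm{OPT}_k+\varepsilon. \tag{2}$$

The left side is the loss on further responses that the router has not seen. Throughout, $\varepsilon\in(0,1]$ and

$$G=\sqrt{2a},\qquad \kappa=GB/\varepsilon\ge2 .$$

We call the data an *exact mixture* if each context has a cluster $c(\omega)\in[k]$ and ranks by the PL model with scores $\langle\theta_{c(\omega)},h_i\rangle$, where $\theta_1,\dots,\theta_k\in\Theta$.

## 3 Limits of Learning Mixture Models

This section gives two limits that determine the form of our guarantee. Both hold for exact mixtures with $a=2$.

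**Proposition 1.** *For every $A\ge1$ there is $c_A>0$ with the following property. Let $k$ be sufficiently large and let $m\le c_A\log k$. There is a family of exact mixtures of at most $k$ models, with $B=1$ and $d=O(A\log k)$, that all induce the same law on embeddings and $m$-way rankings. For any learner that returns at most $k^A$ models, some member of the family satisfies*

$$\mathbb E_\omega\min_{\theta\in\mathcal M}L_\omega(\theta)\ge\mathrm{OPT}_k+1/256$$

*with probability at least $1/2$.*

The response distribution is the same throughout the family. The bound therefore survives unlimited data and any number of additional generated responses that the annotator does not rank.

**Proposition 2.** *Suppose an algorithm returns $O(k\log\kappa)$ models and achieves (2) with probability $0.9$ on all exact mixtures, in time $\mathrm{poly}(d,k,B,1/\varepsilon)$, from rankings of any polynomial length. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

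The proofs are in Appendix A.2. In view of these limits, we aim for logarithmic length and for polynomial time at each fixed $\kappa$.

## 4 Our Approach

The algorithm has three components. We first estimate high-order moments of the annotators' gradients in compressed form. We then use the moments to sample update directions. Finally, we run random walks along these directions and select a menu from the points visited.

### 4.1 Estimating gradient moments

Fix $\theta\in\Theta$. Each block gives a vector $z=-\nabla\ell(\theta)/G$. Given $\omega$, the vectors from different blocks are i.i.d., and Appendix A.1 shows that

$$\mathbb E[z\mid\omega]=u:=-\nabla L_\omega(\theta)/G,\qquad \mathbb E[zz^\top\mid\omega]\preceq I. \tag{3}$$

Thus $u$ is an unobserved random vector in the unit ball. Its moment tensor $M_j=\mathbb E\,u^{\otimes j}$ has $d^j$ entries, and we will need $j$ of order $\log k$.

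**Lemma 3.** *Let $J\ge1$ and $\nu\in(0,1)$. From $d\log(2d)\,\mathrm{poly}(J/\nu)$ rankings with $2J$ blocks each, one can compute implicit representations of tensors $\hat M_1,\dots,\hat M_J$ such that*

$$\mathbb E\|\hat M_j-M_j\|_F^2\le\nu\qquad(1\le j\le J).$$

*The construction takes time $\mathrm{poly}(d,J/\nu)$. So does evaluating $\hat M_j(\zeta,\dots,\zeta,\cdot)$ at any $\zeta\in\mathbb C^d$.*

We use the iterative projection of Liu and Li (2022), which adds one tensor factor at a time and keeps a leading eigenspace. For a finite mixture, the relevant matrices have low rank. Ours may have full rank, but they have trace at most one, and this suffices. The proof is in Appendix A.3.

### 4.2 Sampling a direction

The average gradient can hide a small subpopulation. To expose it, we reweight the population at random. For $\tau>0$ and $g\in\mathbb R^d$, define

$$Z(g)=\mathbb E_\omega\, e^{\sqrt\tau\langle g,u\rangle-\tau\|u\|^2/2},\qquad V(g)=\mathbb E_\omega\big[u\,e^{\sqrt\tau\langle g,u\rangle-\tau\|u\|^2/2}\big].$$

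We cannot compute the weight of any one annotator. We can still compute $V$, because it has a rapidly converging expansion in the moments $M_j$.

> **Algorithm 1: Sampling a reweighted gradient direction**
>
> **Input:** a model $\theta$ and parameters $\alpha,\gamma\in(0,1]$.
>
> 1. Set $\tau=\log(4/\alpha)$ and $J=\lceil30\tau/\gamma^2\rceil$.
> 2. Apply Lemma 3 to fresh rankings with $\nu=2^{-J}$. Define
> $$\hat F(\zeta)=\sum_{j=0}^{J-1}\frac{\tau^{j/2}}{j!}\hat M_{j+1}(\zeta,\dots,\zeta,\cdot).$$
> 3. Draw independent $g,g_1,\dots,g_{2^J}\sim N(0,I_d)$. Set $\hat V=2^{-J}\sum_l\operatorname{Re}\hat F(g+\mathrm ig_l)$.
> 4. Return $v=\hat V/\|\hat V\|$, or $v=0$ if $\hat V=0$.

**Lemma 4.** *Fix a unit vector $e$. Suppose a set $S$ of contexts has $\Pr(S)\ge\alpha$ and $\rho:=\mathbb E[\langle u,e\rangle\mid S]\ge\gamma$. Then the output of Algorithm 1 satisfies*

$$\Pr\big(\langle v,e\rangle\ge\rho/5\big)\ge\tfrac1{32}\,(\alpha/4)^{9/\gamma^2}.$$

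The algorithm knows neither $e$ nor $S$, and the probability does not depend on $d$. The idea is that $S$ forces $\log Z$ to grow along $e$. Since $\log Z$ is convex, its gradient must then correlate with $e$, whatever the rest of the population does. The proof is in Appendix A.4.

### 4.3 Estimating Plackett-Luce mixtures

We apply Lemma 4 with $e$ pointing from the current model to an unknown target $\theta^*$. As long as some subpopulation prefers $\theta^*$ by more than $\varepsilon$, a random step has a fair chance of moving closer to it.

> **Algorithm 2: Learning a menu of reward models**
>
> **Input:** $\varepsilon$, $\alpha$, $\delta$, and a menu size $K$.
>
> *Candidates.*
>
> 1. Set $\gamma=1/(2\kappa)$, $\eta=B/(5\kappa)$, $T=\lfloor25\kappa^2\rfloor+1$ and $p=(\alpha/4)^{9/\gamma^2}/32$.
> 2. Run $\lceil p^{-T}\log(1/\delta)\rceil$ independent walks from $0$. Each makes $T$ updates $\theta\leftarrow\operatorname{Proj}_\Theta(\theta+\eta v)$, with $v$ drawn by Algorithm 1 at the current $\theta$.
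> 3. Let $\mathcal C$ be the set of all points visited.
>
> *Selection.*
>
> 4. On fresh rankings $i=1,\dots,n'$, compute median-of-means estimates $\hat L_i(\theta)$ of $L_{\omega_i}(\theta)-L_{\omega_i}(0)$ for all $\theta\in\mathcal C$.
> 5. Start from $\mathcal M=\{0\}$. For $K$ rounds, add the candidate that most reduces $\sum_i\min_{\theta\in\mathcal M}\hat L_i(\theta)$.
> 6. Return $\mathcal M$. Route each new ranking to the member of $\mathcal M$ with the least estimated loss.

**Theorem 5.** *Assume (1). Let $\alpha\in(0,1]$, $\delta\in(0,1/2]$ and $m\ge Ca\kappa^2\log(4/\alpha)$. Put*

$$N=(4/\alpha)^{C\kappa^4}\log(1/\delta).$$

*Steps 1–3 use at most $Nd\log(2d)$ rankings and time $N\,\mathrm{poly}(d)$, and $|\mathcal C|\le N$. For each fixed $\theta^*\in\Theta$, with probability at least $1-\delta$, some $\theta\in\mathcal C$ satisfies*

$$\mathbb E[L_\omega(\theta)-L_\omega(\theta^*)\mid S]\le\varepsilon\quad\text{for every set $S$ of contexts with }\Pr(S)\ge\alpha. \tag{4}$$

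Here and below, $C$ is a sufficiently large absolute constant. The ball $\Theta$ has an $(\varepsilon/G)$-net of at most $(3\kappa)^d$ points, and $L_\omega$ is $G$-Lipschitz. So a further factor $O(d\log\kappa)$ in $N$ gives (4), with $2\varepsilon$, for all $\theta^*$ at once.

Applying Theorem 5 to the $k$ optimal models gives our main result.

**Theorem 6.** *Assume (1), and let $m\ge Ca\kappa^2\log(k\kappa)$. With suitable parameters, Algorithm 2 uses at most $d\log(2d)\,(k\kappa)^{C\kappa^4}$ rankings and time $\mathrm{poly}(d)\,(k\kappa)^{C\kappa^4}$. It returns $O(k\log\kappa)$ models in $\Theta$ and a router such that, with probability at least $0.9$,*

$$\mathbb E\,L_\omega(\hat\theta)\le\mathrm{OPT}_k+\varepsilon .$$

The proofs are in Appendices A.5 and A.6.

## 5 Ranking and Clustering Accuracy

We now translate the loss guarantee into the two criteria used by Li et al. (2026). In this section $a=2$, and (1) is assumed throughout.

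**Ranking accuracy.** Nonlinear scores cost only their linearization error. No separation between clusters and no lower bound on their weights is needed.

**Corollary 7.** *Suppose context $\omega$ ranks by a PL model with an arbitrary score $r_\omega(y)$ for response $y$. Suppose some $\theta_1,\dots,\theta_k\in\Theta$ and labels $c(\omega)$ satisfy*

$$\mathbb E_\omega\operatorname{Var}\big(r_\omega(y)-\langle\theta_{c(\omega)},h\rangle\mid\omega\big)\le\varepsilon_0^2 .$$

*On the success event of Theorem 6, the expected KL divergence between the true and predicted comparison of a new pair is at most $\varepsilon+\varepsilon_0^2/4$. The pairwise ranking accuracy is within $\sqrt{2\varepsilon+\varepsilon_0^2/2}$ of that of an oracle that knows $r_\omega$.*

**Clustering accuracy.** To recover parameters, the responses must vary in every direction. Call them *$\mu$-diverse* if two independent responses satisfy

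$$\Pr\big(|\langle v,h-h'\rangle|\ge\mu\mid\omega\big)\ge\mu$$

for every context $\omega$ and unit vector $v$.

**Theorem 8.** *Fix $B\ge1$ and $\Delta,\mu\in(0,1]$, and let $w,\varepsilon\in(0,1/2]$. Consider an exact mixture with $\mu$-diverse responses, cluster weights at least $w$, and $\|\theta_c-\theta_{c'}\|\ge\Delta$ for $c\ne c'$. There is an algorithm that uses rankings of length $O(\log(1/(w\varepsilon)))$ and $\mathrm{poly}(d,1/w,1/\varepsilon)$ samples and time. With probability at least $0.9$, it returns the number $k$ and, up to relabeling:*

- *every $\theta_c$ and every weight to error $\varepsilon$;*
- *a rule that assigns a new ranking to its true cluster with probability at least $1-\varepsilon$.*

*The implied constant and the polynomial depend on $B,\Delta,\mu$.*

The response distribution may still differ for every prompt, and the cluster may be correlated with the prompt. Both proofs are in Appendix A.7.

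## 6 Related Work

Mixtures of ranking models have mainly been studied over a fixed set of alternatives. Zhao et al. (2016) and Zhang et al. (2022) give identifiability results for PL mixtures. In alignment, Chakraborty et al. (2024), Chidambaram et al. (2025) and Li et al. (2026) fit mixtures of reward models by expectation-maximization. We take the setting and the question about ranking length from Li et al. In contrast to these works, we give a global guarantee with a running time bound that allows misspecification.

Another line of work studies regression from small batches. Kong et al. (2020a) and Jain et al. (2024) use some batches of size about $\sqrt k$. Kong et al. (2020b) trade batch size against cost, and reach logarithmic size at quasi-polynomial cost. Das et al. (2023) and Diakonikolas et al. (2025) recover a subpopulation of mass $\alpha$ from batches whose size is a power of $1/\alpha$. They allow the other batches to be adversarial, which we do not. Our benchmark is also the objective of clustered federated learning (Mansour et al., 2020), for which Ghosh et al. (2020) analyze alternating updates from a good initialization.

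Several of our tools are borrowed.

- The recursion in Lemma 3 is due to Liu and Li (2022). Diakonikolas and Kane (2025) generalized it, and it produces a tensor train (Oseledets, 2011). Related constructions now give polynomial-time algorithms for positive ReLU networks with Gaussian inputs (Zheng, 2026; Diakonikolas et al., 2026) and for Gaussian location mixtures (Do and Dao, 2026).
- Replacing a rank bound by a trace bound parallels the agnostic learning of matrix product states in Bakshi et al. (2025).
- Evaluating Hermite polynomials with a complex Gaussian is classical, and appears in this context in Diakonikolas and Kane (2025) and Zheng (2026).
- Random reweighting appears in stochastic localization (Eldan, 2013) and in tensor decomposition (Barak et al., 2015).
- Step 5 is the greedy method of Nemhauser et al. (1978).

Our contribution is Lemma 4 and the walk built on it. They convert gradient moments into progress toward an arbitrary comparator, without a mixture to decompose.

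## 7 Conclusion

This paper determines the order in $k$ of the ranking length needed to compete with $k$ linear reward models using a polynomial-size menu. At a fixed norm bound and a small fixed accuracy, it is $\Theta(\log k)$, and a polynomial-time algorithm attains it. The guarantee allows prompts that never repeat, arbitrary embeddings of bounded covariance, and populations that are not mixtures.

## Limitations and Future Works

The exponent $C\kappa^4$ is large, so the algorithm is not practical as stated, and we report no experiments. The benchmark is linear in fixed features, and the loss is the PL likelihood of blocks of size $a$ rather than of the entire ranking. Theorem 6 returns $O(k\log\kappa)$ models, and we obtain exactly $k$ only under the assumptions of Theorem 8. Responses must be conditionally independent and actually ranked. We leave open whether time $f(\kappa)\,\mathrm{poly}(d,k)$ is achievable for some function $f$.

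## A Omitted Technical Materials

### A.1 Notations and preliminaries

Logarithms are natural unless marked. For matrices, $\|\cdot\|$ is the operator norm. Contractions with complex vectors are bilinear. We write $\operatorname{sig}(t)=1/(1+e^{-t})$. Running times count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition as polynomial-time primitives.

**Gradients.** The loss $\ell$ is convex. Its gradient is a convex combination of differences $h_i-h_j$. For a unit vector $v$, therefore,

$$\langle\nabla\ell,v\rangle^2\le\max_{i,j}\langle h_i-h_j,v\rangle^2\le2\sum_{i=1}^a\langle h_i-\mathbb E[h_i\mid\omega],v\rangle^2 .$$

By (1),

$$\mathbb E[\nabla\ell(\theta)\nabla\ell(\theta)^\top\mid\omega]\preceq G^2I. \tag{5}$$

The same domination permits differentiation under the expectation. This proves (3) and shows that $L_\omega$ is $G$-Lipschitz. Integrating along the segment from $0$ to $\theta\in\Theta$ gives $\mathbb E[(\ell(\theta)-\ell(0))^2\mid\omega]\le G^2B^2$.

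**Loss estimates.** Let $\bar L_\omega(\theta)=L_\omega(\theta)-L_\omega(0)\in[-GB,GB]$. Take an odd number $q$ of groups of $\lceil4\kappa^2\rceil$ blocks, and average $\ell(\theta)-\ell(0)$ within each group. Let $\hat L(\theta)$ be the median of these averages, clipped to $[-GB,GB]$.

By Chebyshev's inequality, each average errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality,

$$\Pr\big(|\hat L(\theta)-\bar L_\omega(\theta)|>\varepsilon\mid\omega\big)\le e^{-q/8}. \tag{6}$$

**Pairwise loss.** Let $a=2$, and suppose $\omega$ ranks by a PL model. Let $t$ be the true score difference of a pair, and let $t'=\langle\theta,h-h'\rangle$. Then

$$L_\omega(\theta)=H_\omega+\mathbb E\big[\mathrm{KL}(\operatorname{sig}t\,\|\operatorname{sig}t')\mid\omega\big], \tag{7}$$

where the entropy term $H_\omega$ does not depend on $\theta$. In particular, an exact mixture of at most $k$ models has $\mathrm{OPT}_k=\mathbb EH_\omega$. Pinsker's inequality and $\operatorname{sig}'\le1/4$ give

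$$2(\operatorname{sig}t-\operatorname{sig}t')^2\le\mathrm{KL}(\operatorname{sig}t\,\|\operatorname{sig}t')\le(t-t')^2/8. \tag{8}$$

**Matrix Bernstein inequality** (Tropp, 2015, Corollary 6.2.1). Let $X$ be a random $D\times D$ matrix with $\|X\|\le b$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le s$. The mean $\bar X$ of $n$ independent copies satisfies

$$\mathbb E\|\bar X-\mathbb EX\|\le\sqrt{\frac{2s\log(2D)}n}+\frac{2b\log(2D)}{3n}. \tag{9}$$

### A.2 Proofs for Propositions 1 and 2

Both proofs use contexts of the following kind. A context specifies a set $I\subseteq[d]$ and signs $(s_i)_{i\in I}$. A response has embedding $\beta\xi e_i$ and true PL score $\xi s_i$. Here $i$ is uniform in $I$, $\xi$ is an independent uniform sign, and $\beta>0$ is fixed.

Call a coordinate $i\in I$ *wrong* for $\theta$ if $\theta_is_i\le0$. If a fraction $f$ of $I$ is wrong, then

$$L_\omega(\theta)-H_\omega\ge f^2/8. \tag{10}$$

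Indeed, with probability $f^2/2$, both responses of a pair use wrong coordinates and have opposite true scores. The better one then wins with probability $\operatorname{sig}(2)>0.88$, while $\theta$ predicts at most $1/2$. By (8), the KL divergence on such a pair exceeds $1/4$.

*Proof of Proposition 1.* Let $d=\lceil8\log(4k^A)\rceil$ and $r=\lfloor\log_2k\rfloor$. If $c_A$ is small enough and $k$ is large, then

$$\sum_{j<m}\binom dj\le(ed/m)^m\le\sqrt k<2^r .$$

We can therefore choose $x_1,\dots,x_d\in\mathbb F_2^r$ greedily so that any $m$ of them are linearly independent.

For $b\in\{\pm1\}^d$, define a mixture as follows. Draw $y$ uniformly from $\mathbb F_2^r$, and set

$$I=[d],\qquad\beta=\sqrt d,\qquad s_i=b_i(-1)^{\langle x_i,y\rangle}.$$

The covariance is $I_d$, and the cluster parameters $s/\sqrt d$ have norm one. Any $m$ of the signs are independent and uniform. A ranking involves at most $m$ coordinates, so the law of the data does not depend on $b$.

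Now take $b$ uniformly at random. Then $s$ is uniform on $\{\pm1\}^d$ and independent of the learner's menu. By Hoeffding's inequality, the probability that some menu element has fewer than $d/4$ wrong coordinates is at most $k^Ae^{-d/8}\le1/4$.

By Markov's inequality, with probability at least $1/2$ over $b$ and the learner, at least half of the contexts have no such element. On that event, (10) gives excess loss at least $\frac12\cdot\frac1{16}\cdot\frac18=\frac1{256}$. Some fixed $b$ attains this probability. ∎

*Proof of Proposition 2.* Take a graph with $n$ vertices, $d$ edges and no isolated vertex. A context is a uniformly random vertex, $I$ is its set of incident edges, and $\beta=1$. The two endpoints of each edge receive opposite signs on that edge. Condition (1) holds, and rankings can be simulated efficiently.

Each color class of a proper coloring is fitted exactly by one vector in $\{0,\pm1\}^d$. So the data is an exact mixture with $B=\sqrt d$ and $k=\chi$, the chromatic number.

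Set $\varepsilon=1/(10n^3)$. Suppose that at some vertex every menu element has a wrong coordinate. Then (10) gives excess loss at least $1/(8n^3)>\varepsilon$. A successful menu therefore offers each vertex a model with no wrong coordinate. Adjacent vertices cannot share such a model, so we obtain a proper coloring with $O(\chi\log n)$ colors.

Trying all $k\le n$ and keeping the best proper coloring approximates $\chi$ within a factor $O(\log n)$. Approximating $\chi$ within $n^{1-c}$ is NP-hard for every $c>0$ (Zuckerman, 2007). ∎

### A.3 Proof for Lemma 3

**Construction.** Let $R=\lceil6J/\nu\rceil$. We build matrices $W_j$ with $d^j$ rows and at most $R$ orthonormal columns by

$$W_0=1,\qquad W_j=(W_{j-1}\otimes I_d)Q_j .$$

Only the matrices $Q_j$ are stored. For vectors $z_1,\dots,z_j$, put $\phi_0=1$ and

$$\psi_j=\phi_{j-1}\otimes z_j,\qquad\phi_j=Q_j^\top\psi_j=W_j^\top(z_1\otimes\dots\otimes z_j). \tag{11}$$

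The vector $\psi_j$ has dimension $D\le Rd$.

Suppose $W_{j-1}$ has been built, and use fresh rankings for level $j$. Conditional independence and (3) give

$$\bar\psi_j:=\mathbb E[\psi_j\mid\omega]=(W_{j-1}\otimes I)^\top u^{\otimes j},\qquad\mathbb E[\psi_j\psi_j^\top\mid\omega]\preceq I.$$

The matrix $A_j=\mathbb E\bar\psi_j\bar\psi_j^\top$ is positive semidefinite with trace at most one.

**Estimating $A_j$.** From each ranking, form two copies $\psi,\psi'$ of $\psi_j$ using disjoint blocks. Replace a copy by zero if its squared norm exceeds $16R^2D$. Given $\omega$, this happens with probability at most $1/(16R^2)$. By Cauchy-Schwarz, the conditional mean changes by at most $1/(4R)$, and it still has norm at most one.

Let $X$ be the outer product of the two truncated copies. By conditional independence,

$$\|\mathbb EX-A_j\|\le\frac1{2R},\qquad\|X\|\le16R^2D,\qquad\|\mathbb EXX^\top\|,\ \|\mathbb EX^\top X\|\le D.$$

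Let $\hat A_j$ be the symmetrized mean of $\lceil64R^3D\log(2D)\rceil$ copies of $X$. By (9), $\mathbb E\|\hat A_j-A_j\|\le1/R$.

Let the columns of $Q_j$ be the top $\min(R,D)$ eigenvectors of $\hat A_j$, and put $P_j=I-Q_jQ_j^\top$. If $D\le R$, then $P_j=0$. Otherwise $\lambda_{R+1}(A_j)\le1/R$ by the trace bound. In both cases, Weyl's inequality gives

$$\delta_j:=\|P_jA_jP_j\|\le\frac1R+2\|\hat A_j-A_j\|,\qquad\text{so}\qquad\mathbb E\delta_j\le\frac3R .$$

**Projection error.** Condition on all the $Q_j$, and let $\Pi_j=W_jW_j^\top$. For $t\le J$,

$$I-\Pi_t=\sum_{j=1}^t(\Pi_{j-1}\otimes I_d-\Pi_j)\otimes I_d^{\otimes(t-j)} .$$

The summands are successive differences of nested orthogonal projections, so their ranges are mutually orthogonal. The $j$-th summand maps $u^{\otimes t}$ to $y_j\otimes u^{\otimes(t-j)}$, where

$$y_j=(W_{j-1}\otimes I)P_j\bar\psi_j,\qquad\|\mathbb E_\omega y_jy_j^\top\|=\delta_j .$$

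For any scalar function $f$ of $\omega$, Cauchy-Schwarz gives $\|\mathbb E_\omega fy_j\|^2\le\delta_j\,\mathbb E_\omega f^2$. Summing this over the coordinates $f$ of $u^{\otimes(t-j)}$ yields

$$\|\mathbb E_\omega\, y_j\otimes u^{\otimes(t-j)}\|_F^2\le\delta_j\,\mathbb E_\omega\|u\|^{2(t-j)}\le\delta_j .$$

Hence $\mathbb E\|M_t-\Pi_tM_t\|_F^2\le3J/R\le\nu/2$.

**The estimate.** Let $\hat\phi_t$ be the mean of $\phi_t$ over $\lceil2R/\nu\rceil$ fresh rankings, and set $\hat M_t=W_t\hat\phi_t$. Given $W_t$, we have $\mathbb E\phi_t=W_t^\top M_t$ and $\mathbb E\|\phi_t\|^2\le R$. Thus $\mathbb E\|\hat M_t-\Pi_tM_t\|_F^2\le\nu/2$. This error is orthogonal to the projection error, which proves the bound.

In total we use $O(JR^4d\log(2Rd))$ rankings. To compute coordinate $i$ of $\hat M_t(\zeta,\dots,\zeta,\cdot)$, run (11) on $(\zeta,\dots,\zeta,e_i)$ and contract the result with $\hat\phi_t$. ∎

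### A.4 Proof for Lemma 4

**Step 1: the exact direction.** Let $E$ be the set of $g\in\mathbb R^d$ such that

$$Z(g)\ge4\qquad\text{and}\qquad\langle V(g),e\rangle\ge\rho Z(g)/2 .$$

We show that $E$ has standard Gaussian measure at least $e^{-9\tau/\gamma^2}/16$.

Put $s=3\sqrt\tau/\rho$ and $\bar u=\mathbb E[u\mid S]$, and let $g\sim N(0,I)$. Since $\mathbb EZ(g)=1$, Markov's inequality gives $Z(g)\le4$ with probability at least $3/4$. Also, $\langle g,\bar u\rangle\ge0$ with probability at least $1/2$. So both hold with probability at least $1/4$. Assume that they do.

Restrict the expectation defining $Z$ to $S$, and apply Jensen's inequality. Since $\alpha=4e^{-\tau}$,

$$Z(g+se)\ge\alpha\exp\big(\sqrt\tau\langle g,\bar u\rangle+s\sqrt\tau\rho-\tau/2\big)\ge\alpha e^{5\tau/2}=4e^{3\tau/2}.$$

The function $f(t)=\log Z(g+te)$ is convex, and $f(s)-f(0)\ge3\tau/2$. Therefore

$$\sqrt\tau\,\frac{\langle V(g+se),e\rangle}{Z(g+se)}=f'(s)\ge\frac{3\tau}{2s}=\frac{\sqrt\tau\,\rho}2 .$$

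Thus $g+se\in E$ with probability at least $1/4$. A change of measure and Cauchy-Schwarz give

$$\frac14\le\mathbb E\big[\mathbf 1_E(g)\exp(s\langle g,e\rangle-s^2/2)\big]\le\sqrt{\Pr(g\in E)\exp(s^2)} .$$

Since $s^2\le9\tau/\gamma^2$, the claim follows.

**Step 2: the estimation error.** For $\zeta\in\mathbb C^d$, define

$$F(\zeta)=\mathbb E_\omega\big[u\,e^{\sqrt\tau\langle\zeta,u\rangle}\big]=\sum_{j\ge0}\frac{\tau^{j/2}}{j!}M_{j+1}(\zeta,\dots,\zeta,\cdot).$$

If $g'\sim N(0,I)$, then $\mathbb E_{g'}F(g+\mathrm ig')=V(g)$.

Let $\zeta=g+\mathrm ig'$ with $g,g'$ independent standard Gaussians. Its law is invariant under multiplication by unit complex numbers. Homogeneous polynomials in $\zeta$ of different degrees are therefore orthogonal. For a real tensor $Y$ of order $j$, Wick's formula gives

$$\mathbb E|Y(\zeta,\dots,\zeta)|^2=2^jj!\,\|\operatorname{Sym}Y\|_F^2\le2^jj!\,\|Y\|_F^2 .$$

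Apply this to each output coordinate, using $\|M_j\|_F\le1$. We obtain $\mathbb E\|F(\zeta)\|^2\le e^{2\tau}$. With Lemma 3, we also obtain

$$\mathbb E\|\hat F(\zeta)-F(\zeta)\|^2\le2^{-J}\sum_{j<J}\frac{(2\tau)^j}{j!}+\sum_{j\ge J}\frac{(2\tau)^j}{j!}\le2\cdot2^{-J}e^{4\tau}.$$

Given $g$, the vectors $\operatorname{Re}F(g+\mathrm ig_l)$ are i.i.d. with mean $V(g)$. Averaged over $g$, their sample mean has squared error at most $2^{-J}e^{2\tau}$. The triangle inequality in $L^2$ now gives

$$\mathbb E\|\hat V-V(g)\|^2\le(\sqrt2+1)^2\,2^{-J}e^{4\tau}\le6\cdot2^{-J}e^{4\tau}.$$

Write $x=\tau/\gamma^2\ge\log4$. Then $2^{-J}\le e^{-20x}$, $\gamma^{-2}\le e^x$, $\tau\le x$ and $192\le e^{4x}$. By Markov's inequality,

$$\Pr\big(\|\hat V-V(g)\|>\gamma\big)\le e^{-9x}/32 .$$

**Step 3: conclusion.** By Steps 1 and 2, with probability at least $e^{-9x}/32$, both $g\in E$ and $\|\hat V-V(g)\|\le\gamma\le\rho Z(g)/4$ hold. Since $\|V(g)\|\le Z(g)$ and $\rho\le1$, we then have

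$$\langle\hat V,e\rangle\ge\rho Z(g)/4,\qquad\|\hat V\|\le5Z(g)/4 .$$

So $\langle v,e\rangle\ge\rho/5$. Finally, $e^{-9x}=(\alpha/4)^{9/\gamma^2}$. ∎

### A.5 Proof for Theorem 5

Call $\theta$ *good* if it satisfies (4). Suppose the current iterate $\theta$ is not good, and let $S$ be a set that violates (4). Put $D=\|\theta^*-\theta\|\in(0,2B]$ and $e=(\theta^*-\theta)/D$. By convexity,

$$\langle-\nabla L_\omega(\theta),\theta^*-\theta\rangle\ge L_\omega(\theta)-L_\omega(\theta^*).$$

Averaging over $S$ gives

$$\rho=\mathbb E[\langle u,e\rangle\mid S]>\frac{\varepsilon}{GD}\ge\gamma .$$

Algorithm 1 uses fresh data and randomness. So by Lemma 4, conditionally on the past, with probability at least $p$ we have

$$\langle v,\theta^*-\theta\rangle\ge\frac{\rho D}5\ge\frac{\varepsilon}{5G}=\eta .$$

In that case,

$$\|\operatorname{Proj}_\Theta(\theta+\eta v)-\theta^*\|^2\le D^2-2\eta\langle v,\theta^*-\theta\rangle+\eta^2\le D^2-\eta^2 .$$

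Call a step *successful* if it starts at a good point or reduces the squared distance to $\theta^*$ by at least $\eta^2$. All $T$ steps of a walk succeed with probability at least $p^T$. Such a walk must visit a good point, because the initial squared distance is at most $B^2<T\eta^2$. The probability that no walk visits a good point is therefore at most $\delta$.

It remains to count resources. We have $p^{-T}=(4/\alpha)^{O(\kappa^4)}$. Each call to Algorithm 1 needs $2J=O(\kappa^2\log(4/\alpha))$ blocks per ranking. By Lemma 3, it uses $d\log(2d)\,2^{O(J)}$ rankings and time $\mathrm{poly}(d)\,2^{O(J)}$. Multiplying by the number of calls gives the stated bounds. ∎

### A.6 Proof for Theorem 6

We prove the bound with $9\varepsilon$. Rescaling $\varepsilon$ changes only the constants. Set

$$\alpha=\frac1{k\kappa},\qquad\delta=\frac1{20k},\qquad K=\lceil2k\log\kappa\rceil\ge k .$$

Let $q$ be the least odd integer with $q\ge8\log(2\kappa(K+1))$.

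**The candidates contain a good menu.** Let $\theta_1,\dots,\theta_k$ attain $\mathrm{OPT}_k$, which is possible by compactness. Partition the contexts into $S_1,\dots,S_k$ according to the best of these models. By Theorem 5, with probability at least $0.95$, for each $c$ some $\tilde\theta_c\in\mathcal C$ satisfies (4) with target $\theta_c$.

Let $\mathcal M^*=\{0,\tilde\theta_1,\dots,\tilde\theta_k\}$. On $S_c$, use $\tilde\theta_c$ if $\Pr(S_c)\ge\alpha$, and use $0$ otherwise. This gives

$$\mathbb E\min_{\theta\in\mathcal M^*}L_\omega(\theta)\le\mathrm{OPT}_k+\varepsilon+k\alpha GB=\mathrm{OPT}_k+2\varepsilon. \tag{12}$$

**Estimation.** For any fixed menu $\mathcal N$ of at most $K+1$ models, (6) gives

$$\mathbb E\max_{\theta\in\mathcal N}|\hat L(\theta)-\bar L_\omega(\theta)|\le\varepsilon+2GB(K+1)e^{-q/8}\le2\varepsilon. \tag{13}$$

Let $\Phi(\mathcal N)=\mathbb E\min_{\theta\in\mathcal N}\hat L(\theta)$, and let $\hat\Phi(\mathcal N)$ be its empirical version on the $n'$ rankings of Step 4. The summands lie in $[-GB,GB]$. Take $n'=O(\kappa^2K\log(2|\mathcal C|))$. By Hoeffding's inequality and a union bound, with probability at least $0.95$,

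$$|\hat\Phi(\mathcal N)-\Phi(\mathcal N)|\le\varepsilon\qquad\text{for all nonempty }\mathcal N\subseteq\mathcal C\text{ with }|\mathcal N|\le K+1. \tag{14}$$

**Greedy selection.** For any menu $\mathcal N$ containing $0$,

$$\hat\Phi(\mathcal N)-\hat\Phi(\mathcal M^*)\le\sum_{c=1}^k\big(\hat\Phi(\mathcal N)-\hat\Phi(\mathcal N\cup\{\tilde\theta_c\})\big),$$

because the corresponding inequality holds for each ranking. So while the gap on the left is positive, each greedy round multiplies it by at most $1-1/k$. The gap never increases, and it starts at no more than $GB$. The final menu therefore satisfies

$$\hat\Phi(\mathcal M)\le\hat\Phi(\mathcal M^*)+GBe^{-K/k}\le\hat\Phi(\mathcal M^*)+\varepsilon .$$

**Routing.** The new ranking is independent of $\mathcal M$ and $\mathcal M^*$, so (13) applies to both. Combining it with (14) and the greedy bound gives

$$\mathbb E\bar L_\omega(\hat\theta)\le\Phi(\mathcal M)+2\varepsilon\le\Phi(\mathcal M^*)+5\varepsilon\le\mathbb E\min_{\theta\in\mathcal M^*}\bar L_\omega(\theta)+7\varepsilon .$$

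Adding $\mathbb EL_\omega(0)$ and applying (12) proves the loss bound.

Selection and routing use $q\lceil4\kappa^2\rceil=O(\kappa^2\log(k\kappa))$ blocks per ranking. The remaining resource bounds follow from Theorem 5. ∎

### A.7 Proofs for Corollary 7 and Theorem 8

*Proof of Corollary 7.* Given $\omega$, the difference of two independent linearization errors has second moment equal to twice their variance. By (7) and (8),

$$\mathrm{OPT}_k\le\mathbb EH_\omega+\varepsilon_0^2/4 .$$

Theorem 6 and (7) now give the KL bound.

Let $p$ and $\hat p$ be the true and predicted probabilities of a comparison. If they favor different responses, the loss in accuracy is $|2p-1|\le2|p-\hat p|$. By Pinsker's and Jensen's inequalities, $2\,\mathbb E|p-\hat p|\le\sqrt{2\,\mathbb E\,\mathrm{KL}}$. ∎

*Proof of Theorem 8.* Constants in this proof may depend on $B,\Delta,\mu$. Note that $G=2$ and $k\le1/w$.

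**Step 1: the loss controls the distance.** Let $b=2B/\sqrt\mu$ and $\lambda=\mu^3\operatorname{sig}'(b+2B)^2\le1/16$. We claim that for every context in cluster $c$ and every $\theta\in\Theta$,

$$\lambda\|\theta-\theta_c\|^2\le L_\omega(\theta)-L_\omega(\theta_c)\le\tfrac14\|\theta-\theta_c\|^2. \tag{15}$$

The upper bound follows from (1), (7) and (8).

For the lower bound, let $X=h-h'$. Chebyshev's inequality gives $\Pr(|\langle\theta_c,X\rangle|>b\mid\omega)\le\mu/2$. By diversity, with probability at least $\mu/2$ we have both

$$|\langle\theta_c,X\rangle|\le b\qquad\text{and}\qquad|\langle\theta-\theta_c,X\rangle|\ge\mu\|\theta-\theta_c\| .$$

The sigmoid is monotone and $\mu\|\theta-\theta_c\|\le2B$. On this event, the two predicted probabilities therefore differ by at least $\operatorname{sig}'(b+2B)\,\mu\|\theta-\theta_c\|$. Now (8) gives the claim.

**Step 2: each ranking finds its cluster.** Apply Theorem 5 with $\alpha=w$, $\delta=w/100$ and the constant accuracy $\varepsilon_1=\lambda^2\Delta^2/25$. The list $\mathcal C$ has size $\mathrm{poly}(1/w)$. Take $S$ in (4) to be cluster $c$. By (15), with probability at least $0.99$, the list contains for every $c$ a point $\tilde\theta_c$ with $\|\tilde\theta_c-\theta_c\|^2\le\varepsilon_1/\lambda$.

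Let $\beta=c_0w^2\varepsilon^2$ for a small constant $c_0$. Given a ranking, compute $\hat L$ at accuracy $\varepsilon_1$ with $q\ge8\log(|\mathcal C|/\beta)$ groups. This takes $O(\log(1/(w\varepsilon)))$ blocks. Call a minimizer of $\hat L$ over $\mathcal C$ the *winner* of the ranking.

By (6) and (15), given any context in cluster $c$, with probability at least $1-\beta$ the winner $\theta$ satisfies

$$\lambda\|\theta-\theta_c\|^2\le\frac{\varepsilon_1}{4\lambda}+2\varepsilon_1\le\frac{\lambda\Delta^2}{25}.$$

Call such a winner *accurate*. Two accurate winners are within $2\Delta/5$ of each other if their clusters agree, and at least $3\Delta/5$ apart otherwise.

**Step 3: the clusters and their weights.** Draw $\lceil w^{-1}\log(100/w)\rceil$ rankings. If $c_0$ is small, then with probability at least $0.98$ every cluster appears and every winner is accurate. Grouping the winners at distance $\Delta/2$ then yields exactly $k$ groups. Keep one representative from each.

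Assign a new ranking to the representative nearest to its winner. Given any context, this is correct with probability at least $1-\beta$. The assignment probabilities differ from the true weights by at most $\beta$. Their empirical values on $O(\varepsilon^{-2}\log(1/w))$ rankings therefore estimate all weights to error $\varepsilon$, with probability at least $0.99$.

**Step 4: the parameters.** Let $F_c(\theta)$ be the mean of $L_\omega(\theta)$ conditional on assignment to $c$. Among rankings assigned to $c$, the fraction from other clusters is at most $2\beta/w\le1/2$. By (15) and the Lipschitz bound,

$$F_c(\theta)-F_c(\theta_c)\ge\frac\lambda2\|\theta-\theta_c\|^2-\frac{8B\beta}w .$$

Reserve one block of each ranking that is not used for assignment. For a ranking assigned to $c$, this block gives an unbiased gradient of $F_c$, with expected squared norm at most $4d$ by (5).

Run $n$ steps of projected stochastic gradient descent from $0$ with step size $B/\sqrt{4dn}$. The standard bound for convex functions shows that the average iterate $\hat\theta_c$ satisfies $\mathbb EF_c(\hat\theta_c)-F_c(\theta_c)\le2B\sqrt{d/n}$. Hence

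$$\mathbb E\|\hat\theta_c-\theta_c\|^2\le\frac2\lambda\Big(2B\sqrt{d/n}+\frac{8B\beta}w\Big)\le\frac{w\varepsilon^2}{100}$$

for small $c_0$ and a suitable $n=O(d/(w^2\varepsilon^4))$. By Markov's inequality and a union bound, all $k$ estimates have error at most $\varepsilon$ with probability at least $0.99$.

Each label is assigned with probability at least $w/2$. So $O(n/w^2)$ rankings supply all the required samples with probability at least $0.99$. The failure probabilities sum to less than $0.1$. ∎

### A.8 Extensions

The proofs of Theorems 5 and 6 use only three properties: the blocks are i.i.d. given the context, the loss is convex and differentiable with finite expectation, and (5) holds on $\Theta$. Both theorems therefore hold for any such loss, with $\kappa=\max(2,GB/\varepsilon)$ and with the number of blocks in place of $m/a$.

For example, consider batched regression with $\ell(\theta)=(y-\langle\theta,x\rangle)^2$. Suppose that $\mathbb E[y^4\mid\omega]\le1$, and that $\mathbb E[\langle v,x\rangle^4\mid\omega]\le1$ for all unit vectors $v$. Cauchy-Schwarz gives (5) with $G=2(1+B)$. For fixed $B$ and $\varepsilon$, batches of size $O(\log k)$ then suffice to compete with the best $k$ regressors in $\Theta$, using $O(k)$ regressors and time $\mathrm{poly}(d,k)$. Every batch may have its own distribution.
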